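# Approximating Level Sets of M-convex Functions by Base Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an M-convex function in $n$ variables with bounded effective domain and minimum value $0$. We ask whether some base polyhedron lies between the level set of $f$ at height $\alpha$ and the level set of its convex closure at height $C\alpha$. We show that $C=2^{2^n}$ always suffices, and that a doubly exponential factor is necessary even for valuated matroids. If the base polyhedron must be integral, then already for $n=24$ no factor works for all $f$.

**Keywords:** M-convex function, valuated matroid, base polyhedron, level set.

## 1 Results

M-convex functions were defined by Murota [7, 8]. Those supported on 0-1 vectors are, up to sign, the valuated matroids of Dress and Wenzel [4]. Let $V$ be a set of $n\ge 2$ elements. We write $\chi_X$ and $\chi_u$ for the characteristic vectors of $X\subseteq V$ and $u\in V$, and put $x(X)=\sum_{u\in X}x(u)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is *M-convex* if $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is nonempty and the following holds:

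**(M-EXC)** For all $x,y\in\mathrm{dom}\,f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ such that
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

The sum $x(V)$ is then constant on $\mathrm{dom}\,f$, and we call it the *rank* of $f$. A set is M-convex if its indicator function is. A submodular function $\rho:2^V\to\mathbf R$ with $\rho(\emptyset)=0$ defines the *base polyhedron*
$$\mathrm B(\rho)=\{x\in\mathbf R^V\mid x(X)\le\rho(X)\ (\forall X\subseteq V),\ x(V)=\rho(V)\},$$
and $\rho(X)=\max\{x(X)\mid x\in \mathrm B(\rho)\}$. It is *integral* if $\rho$ is integer-valued. The integral base polyhedra are exactly the convex hulls of finite M-convex sets [5, 8].

Put $\mathrm L(f,\alpha)=\{x\mid f(x)\le\alpha\}$. The set of minimizers of an M-convex function is M-convex. Shioura [13] pointed out that higher level sets need not be. He showed that they always contain at least one of the two exchanged points, and that this property, required of all linear perturbations of $f$, characterizes M-convexity. Murota and Shioura [9] went on to study such weak exchange properties under the name of quasi M-convexity.

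Here we keep the full exchange property and relax the level instead. Is there a base polyhedron that contains all $\alpha$-optimal solutions and only $C\alpha$-optimal ones?

Call $f$ *normalized* if $\mathrm{dom}\,f$ is bounded and $\min f=0$. Let $\bar f:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ be the convex closure of $f$, which agrees with $f$ on $\mathbf Z^V$ [7]. An *$(\alpha,\beta)$-sandwich* for $f$ is a base polyhedron $\mathrm B(\rho)$ with
$$\mathrm L(f,\alpha)\subseteq \mathrm B(\rho)\subseteq \mathrm L(\bar f,\beta).$$
An integral $(\alpha,\beta)$-sandwich thus amounts to an M-convex set between $\mathrm L(f,\alpha)$ and $\mathrm L(f,\beta)$.

**Example.** Let $n=2k$, and let $\mathrm{dom}\,f$ consist of the 0-1 vectors with $x(i)+x(k+i)=1$ for $1\le i\le k$. On this set put $f(x)=x(1)+\dots+x(k)$. For $k=2$ this is the example of [13], up to the order of coordinates. A base polyhedron inside the convex hull of $\mathrm{dom}\,f$ is a product of $k$ segments. Hence a $(1,\beta)$-sandwich exists if and only if $\beta\ge n/2$. □

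The factor can be bounded in terms of the dimension alone, whatever the size of the domain.

**Theorem 1.** *Let $f$ be a normalized M-convex function and let $\alpha>0$.*

*(i) $f$ has an $(\alpha,2^{2^n}\alpha)$-sandwich.*

*(ii) If $\mathrm{dom}\,f\subseteq\{0,1\}^V$, then the sandwich can be chosen integral.*

The linear growth in the example is far from the worst case.

**Theorem 2.** *There is a constant $\gamma$ with the following property. For every sufficiently large $n$, there is a normalized M-convex function $f$ with $\mathrm{dom}\,f\subseteq\{0,1\}^n$ such that every $(1,\beta)$-sandwich for $f$, integral or not, has $\beta\ge 2^{2^n/n^\gamma}$.*

In both parts of Theorem 1, therefore, the best factor $C$ satisfies $n-O(\log n)\le\log_2\log_2C\le n$. Many existence theorems of discrete convex analysis have integral versions, but Theorem 1(i) has none.

**Theorem 3.** *For every $\beta\ge1$ there is a normalized M-convex function on $\mathbf Z^{24}$ that has no integral $(1,\beta)$-sandwich.*

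We know of no earlier work on this question. Besides [9, 13], the closest studies approximate independence systems by matroids [2] or submodular valuations by gross substitutes [3]. They do not concern level sets.

The proofs borrow several ideas. Farkas certificates against the existence of a submodular function were used by Seshadhri and Vondrák [12]. Encoding arithmetic by incidences goes back to von Staudt; see [6] for the version with matrices. The exact sequences in Section 4 are modelled on the almost split sequences over a truncated polynomial ring [1]. The sequence of sets in the Appendix is a variant of a difference-preserving code [11].

## 2 Proof of Theorem 1

We begin with a bound on Farkas certificates. Put $D=2^{2^n}/n$.

**Lemma 4.** *Let $l,u:2^V\to\mathbf R$ with $l\le u$, and suppose that no submodular $\rho$ satisfies $l\le\rho\le u$. Then there are nonnegative integers $a_X,b_X$ $(X\subseteq V)$ with $1\le\sum a_X=\sum b_X\le D$ such that*
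$$\sum a_X\rho(X)\ge\sum b_X\rho(X)\ \text{ for every submodular }\rho,\qquad \sum a_Xu(X)<\sum b_Xl(X).$$

*Proof.* Write the submodular inequalities for incomparable pairs of sets as $A\rho\ge0$. Each row of $A$ has Euclidean norm $2$ and sum $0$. Modular functions lie in the kernel, so $\mathrm{rank}\,A\le 2^n-n-1$.

By separation there is $y\ge0$ such that $c=A^{\top}y$ satisfies
$$\langle c^+,u\rangle-\langle c^-,l\rangle<0,\tag{1}$$
where $c^+$ and $c^-$ are the positive and negative parts of $c$. Fix a closed orthant containing $c$. The left side of (1) is linear on the pointed cone of all $y\ge 0$ for which $A^\top y$ lies in this orthant. We may therefore take $y$ on an extreme ray of that cone.

Let $A_J$ consist of the $k$ rows in the support of $y$. By extremality, there is a set $T$ of $k-1$ linearly independent columns of $A_J$ on which $c$ vanishes. After scaling $y$, each remaining entry $c_X$ is, up to sign, the minor of $A_J$ on the columns $T\cup\{X\}$. Thus $c$ is integral. Since $c\ne0$, we also have $k\le 2^n-n-1$. The Cauchy–Binet formula and Hadamard's inequality give
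$$\sum c_X^2\le\det(A_JA_J^\top)\le4^k.$$
As $\sum c_X=0$, it follows that
$$\sum c_X^+=\sum c_X^-=\tfrac12\sum|c_X|\le 2^{n/2+k-1}\le D.$$
Take $a=c^+$ and $b=c^-$. ∎

We now prove (i). Let $r$ be the rank of $f$, and define
$$g(p)=\max_x\{\langle p,x\rangle-f(x)\}\qquad(p\in\mathbf R^V).$$
Then $g(0)=0$, $g(p+\lambda\chi_V)=g(p)+\lambda r$, and $\bar f(x)=\sup_p\{\langle p,x\rangle-g(p)\}$. By Murota's conjugacy theorem [8, Chapter 8],
$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)\qquad(p,q\in\mathbf R^V),\tag{2}$$
where $\vee$ and $\wedge$ denote componentwise maximum and minimum.

For $t,\beta>0$ put
$$\rho_t(X)=\frac{g(t\chi_X)}t=\max_x\Big\{x(X)-\frac{f(x)}t\Big\},\qquad h_\beta(X)=\inf_{t>0}\Big\{\rho_t(X)+\frac\beta t\Big\}.$$
The function $\rho_t$ is submodular by (2), and it is nondecreasing in $t$ because $f\ge0$. The function $h_\beta$ is finite and nondecreasing in $\beta$, with $h_\beta(\emptyset)=0$ and $h_\beta(V)=r$. The definitions give
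$$x(X)\le h_\alpha(X)\qquad(x\in\mathrm L(f,\alpha),\ X\subseteq V).\tag{3}$$

**Claim 1:** If $x\in\mathbf R^V$ satisfies $x(V)=r$ and $x(X)\le h_\beta(X)$ for all $X$, then $\bar f(x)\le(n-1)\beta$.

Write any $p\in\mathbf R^V$ as $t_0\chi_V+q$, where $q=\sum_{i=1}^kt_i\chi_{X_i}$ with $t_1,\dots,t_k>0$ and $V\supsetneq X_1\supsetneq\dots\supsetneq X_k\ne\emptyset$. Applying (2) to $q$ and $t_1\chi_V$ gives
$$g(q)\ge g(t_1\chi_{X_1})+g(q-t_1\chi_{X_1}).$$
By induction, $g(p)\ge t_0r+\sum_{i=1}^kg(t_i\chi_{X_i})$. Hence
$$\langle p,x\rangle=t_0r+\sum_{i=1}^kt_ix(X_i)\le t_0r+\sum_{i=1}^k\{g(t_i\chi_{X_i})+\beta\}\le g(p)+(n-1)\beta.$$
[End of Claim 1]

**Claim 2:** There is a submodular $\rho$ with $h_\alpha\le\rho\le h_{D\alpha}$.

Suppose not, and take $a,b$ from Lemma 4. For each $X$ with $a_X>0$ we can choose $t_X>0$ so that
$$\sum a_X\{\rho_{t_X}(X)+D\alpha/t_X\}<\sum b_Xh_\alpha(X).$$
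Let $t$ be the least of the $t_X$. Since the $a_X$ are integers, the left side is at least
$$\sum a_X\rho_t(X)+D\alpha/t\ \ge\ \sum b_X\{\rho_t(X)+\alpha/t\}\ \ge\ \sum b_Xh_\alpha(X),$$
a contradiction. [End of Claim 2]

This $\rho$ has $\rho(\emptyset)=0$ and $\rho(V)=r$. By (3) and Claim 1, $\mathrm B(\rho)$ is an $(\alpha,(n-1)D\alpha)$-sandwich. This proves (i).

Part (ii) is a pigeonhole argument. The function $f$ takes fewer than $2^n$ positive finite values, so one of the intervals $(2^k\alpha,2^{k+1}\alpha]$ with $0\le k<2^n$ contains none of them. Apply (M-EXC) to two points of $\mathrm L(f,2^k\alpha)$. Since $f\ge0$, both new points lie in $\mathrm L(f,2^{k+1}\alpha)=\mathrm L(f,2^k\alpha)$. This level set is therefore M-convex, and its convex hull is the required sandwich. ∎

## 3 Proof of Theorem 2

We construct a small configuration that doubles the required level, and then join exponentially many copies of it. Subsets of $V$ are identified with their characteristic vectors.

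Let $K$ be the field of rational functions over $\mathbf Q$ in countably many indeterminates. Put $\mathcal O=K[[t]]$, and let $\mathrm{ord}$ denote the order in $t$, with $\mathrm{ord}\,0=+\infty$. We use two known results.

**Theorem 5** ([4]). *Let $A$ be a matrix over $\mathcal O$ with $r$ rows and rank $r$. The function equal to $\mathrm{ord}\det A[X]$ on the $r$-sets $X$ of columns, and to $+\infty$ elsewhere, is M-convex.*

**Theorem 6** ([13, Theorem 3]). *A function $f$ with $\mathrm{dom}\,f\neq\emptyset$ is M-convex if it has the following two properties. In both, $u,v$ range over elements with $x(u)>y(u)$ and $x(v)<y(v)$.*

*(a) For distinct $x,y\in\mathrm{dom}\,f$, there are $u,v$ such that $x-\chi_u+\chi_v$ or $y+\chi_u-\chi_v$ lies in $\mathrm{dom}\,f$.*

*(b) For $x,y\in\mathrm{dom}\,f$ with $\|x-y\|_1=4$, the inequality of (M-EXC) holds for some $u,v$.*

For an integer $s\ge1$ put $\varepsilon=t^s$, and consider the following eleven vectors in $\mathcal O^3$:
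$$
\begin{aligned}
&a=(0,0,1),\qquad d=(1,0,0),\qquad e=(0,1,0),\qquad y=(1,1,0),\\
&b=a+\varepsilon d,\qquad c=d+\varepsilon e,\qquad p=a+e,\\
&q=p+\varepsilon y=b+(1+\varepsilon)e,\qquad o=q-c=p+(\varepsilon-1)d,\\
&a'=a+c,\qquad b'=b+(1-\varepsilon+3\varepsilon^2)c.
\end{aligned}\tag{4}
$$
At $t=0$ they are all nonzero, and the only proportional pairs are $\{a,b\}$, $\{c,d\}$, $\{p,q\}$ and $\{a',b'\}$. We call these pairs *twins*.

Let $G\subseteq V$ be the disjoint union of a set $S$ of size $r-3$ and eleven elements labelled by the vectors (4). Assign a vector of three new indeterminates to each element of $V\setminus G$. For an $r$-set $X\subseteq V$ define
$$f_G(X)=\min\{\mathrm{ord}\det Y\mid Y\subseteq X\setminus S,\ |Y|=3\},$$
and let $f_G=+\infty$ elsewhere. Put $I=S\cup\{a,b\}$ and $I'=S\cup\{a',b'\}$. On $r$-sets define
$$\varphi_G(X)=f_G(X)-s\,[I\subseteq X]-2s\,[I'\subseteq X],$$
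where a bracket equals $1$ if its condition holds and $0$ otherwise.

**Lemma 7.** *The function $f_G$ is M-convex, and $\varphi_G\ge0$. Every $r$-set $X$ with $\varphi_G(X)>0$ has one of two types:*

*(type 1) $X\subseteq G$ and $I'\not\subseteq X$;*

*(type 2) $X\cap G$ equals $S\cup\{c,d\}$ or $S\cup\{p,q\}$.*

*Proof.* Form an $r\times n$ matrix as follows. The columns in $S$ are the last $r-3$ unit vectors. Every other column is the assigned vector in $\mathcal O^3$, followed by $r-3$ new indeterminates. In the Laplace expansion of a maximal minor along the first three rows, distinct terms involve distinct monomials in these new indeterminates. The minor on $X$ therefore has order $f_G(X)$, and Theorem 5 applies.

We have $\mathrm{ord}\det(a,b,z)\ge s$, with equality for $z\notin G$. Also $b'-a'=\varepsilon^2(3,-1+3\varepsilon,0)$, so $\varepsilon^{-2}\det(a',b',z)$ reduces at $t=0$ to $z_1+3z_2-z_3$. At $a,d,p,e,y,o$ this takes the values $-1,1,2,3,4,1$. Hence $\mathrm{ord}\det(a',b',z)=2s$ for every $z\notin I'$. No $r$-set contains both $I$ and $I'$. It follows that $\varphi_G\ge0$, and that $\varphi_G(X)=0$ if $I'\subseteq X$ or if $I\subseteq X\not\subseteq G$.

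Finally, suppose that $\varphi_G(X)>0$ and that $X$ contains some $z\notin G$. Any two of the other vectors in $X\setminus S$ must then be proportional at $t=0$. There are at least two such vectors, so they form exactly one pair of twins. By the previous paragraph this pair is $\{c,d\}$ or $\{p,q\}$. ∎

**Lemma 8.** *There is a constant $\gamma_0$ such that, for all large $m$, an $m$-element set has a sequence $(I_j)$ of at least $2^m/m^{\gamma_0}$ subsets of equal size with*
$$|I_j\setminus I_{j+1}|=2,\qquad |I_i\setminus I_j|\ge2\min\{|i-j|,7\}.$$

*Proof.* See the Appendix. ∎

We now prove Theorem 2. Set aside seven disjoint 7-element sets $A_0,\dots,A_6\subseteq V$, and apply Lemma 8 to the other $n-49$ elements. Number the sequence as $I_{-1},I_0,\dots,I_{N+1}$, and let $r-1$ be the size of its terms. For large $n$ we have $N\ge2^n/n^{\gamma_0+1}$. Put
$$S_j=I_j\cap I_{j+1},\qquad G_j=I_j\cup I_{j+1}\cup A_{j\bmod7}\qquad(-1\le j\le N).$$

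By Lemma 8, the pairs removed and added in any seven consecutive steps are mutually disjoint. Thus $|S_j\cap S_{j+1}|=r-5$. Likewise, for $0<j-i<7$ we have $G_i\cap G_j=I_{i+1}\cap I_j$, a set of size $r+1-2(j-i)$. For $j-i\ge7$ we have $|G_i\cap G_j|\le|I_i\cap I_j|+4+7\le r-4$. In summary,
$$G_j\cap G_{j+1}=I_{j+1},\qquad G_j\cap G_{j+2}=S_{j+1},\qquad |G_i\cap G_j|\le r-4\quad(|i-j|\ge3).\tag{5}$$

For $0\le j<N$, let $f_j$ and $\varphi_j$ be the functions of Lemma 7 for $G=G_j$, $I=I_j$, $I'=I_{j+1}$ and $s=2^j$. Define
$$f(X)=\sum_{j=0}^N2^j\,[I_j\subseteq X]+\sum_{j=0}^{N-1}\varphi_j(X)$$
on $r$-sets, and let $f=+\infty$ elsewhere. Then $f\ge f_j\ge0$ for each $j$.

The supports of the summands are the families of $r$-sets
$$\mathcal T_j=\{X\mid I_j\subseteq X\}\quad(0\le j\le N),\qquad \mathcal F_j=\{X\mid\varphi_j(X)>0\}\quad(0\le j<N).$$
Call two families *related* if both belong to $\{\mathcal T_j,\mathcal F_j,\mathcal T_{j+1}\}$ for some $j$. Call two $r$-sets *adjacent* if their union has $r+1$ elements.

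**Claim 1:** Members of unrelated families are neither equal nor adjacent. Moreover, $f=f_j$ on the $r$-subsets of $G_j$.

Define the *core* of a member $X$ of $\mathcal T_j$ to be $I_j$, and that of a member of $\mathcal F_j$ to be $X\cap G_j$. Cores of type 1 have $r$ elements, and all others have $r-1$. We show that cores $Z,Z'$ from unrelated families satisfy $|Z\cup Z'|\ge r+2$.

[Case 1: the families are $\mathcal T_i$ and $\mathcal T_j$] Here $|i-j|\ge2$, so $|I_i\cup I_j|\ge r+3$.

[Case 2: $Z$ comes from $\mathcal F_j$ and $Z'$ from $\mathcal F_{j+1}$] By (5), $Z\cap Z'\subseteq I_{j+1}$. If both have type 1, then $|Z\cap Z'|\le r-2$ because $I_{j+1}\not\subseteq Z$. If exactly one has type 2, the intersection lies in $S_j$ or $S_{j+1}$ and has at most $r-3$ elements. If both have type 2, it lies in $S_j\cap S_{j+1}$. Each of these gives the desired bound.

[Case 3: all other pairs] We may assume that $Z$ comes from $\mathcal F_j$ and that $Z'\subseteq G_i$ for some $i$ with $|i-j|\ge2$. By (5), either $|Z\cap Z'|\le r-4$, which suffices, or $Z\cap Z'\subseteq S_{j\pm1}$. In the latter case $|Z\cap Z'|$ is at most $r-3$ if $Z$ has type 1, and at most $r-5$ if $Z$ has type 2. The bound follows again.

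Finally, by (5) and Lemma 7, $G_j$ contains no core from a family other than $\mathcal T_j,\mathcal F_j,\mathcal T_{j+1}$. This gives the second assertion. [End of Claim 1]

**Claim 2:** $f$ is a normalized M-convex function.

We have $f(S_0\cup\{a,d,e\})=0$, so it suffices to verify the conditions of Theorem 6.

For (a), let $X,X'\in\mathrm{dom}\,f$ be distinct. The sets $X-u+v$ with $u\in X\setminus X'$ and $v\in X'\setminus X$ are connected under adjacency. If $f=+\infty$ on all of them, then by Claim 1 a single $f_j$ is $+\infty$ on all of them. This contradicts (M-EXC) for $f_j$, since $X,X'\in\mathrm{dom}\,f_j$.

For (b), consider the six $r$-sets that lie between a given $(r-2)$-set and an $(r+2)$-set containing it. They form three opposite pairs, and two of them are adjacent unless they are opposite. We must show that the least of the three sums of $f$ over opposite pairs is attained at least twice. Each $f_j$ has this property by (M-EXC).

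If the families meeting the six sets are pairwise related, then $f$ agrees there with some $f_j$. Otherwise two unrelated families meet them. By Claim 1 they do so in opposite sets $X,X'$, and any family meeting the other four sets is related to both. If there is no such family, two of the sums are $0$ and we are done.

If there is one, it is unique and equals some $\mathcal T_j$, and we may assume $X'\in\mathcal F_j\cup\mathcal T_{j+1}$. Now $I_j$ is contained either in exactly one of the six sets, or in exactly one set of each opposite pair. In the first case the sums for $f_j$ would be $f_j(X)+f_j(X')>0$, $2^j$ and $0$, which is impossible. In the second case the sums for $f$ are $f(X)+f(X')\ge2^j$, $2^j$ and $2^j$. [End of Claim 2]

Let $\mathrm B(\rho)$ be a $(1,\beta)$-sandwich for $f$. It lies in the convex hull of $\mathrm{dom}\,f$. Hence $\rho$ is monotone, $\rho(X)\le|X|$, and $\rho(X)\le r-1$ for every $r$-set with $f(X)=+\infty$. Call $X$ *full* if $\rho(X)=|X|$. Sets with $f(X)\le1$ are full, and so are subsets of full sets.

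**Claim 3:** For $0\le j<N$, if $I_j$ is full then $I_{j+1}$ is full.

We work in $G_j$, where $f=f_j$, and write $uvz$ for $S_j\cup\{u,v,z\}$, and similarly for other words. Suppose that $uv$ and $uwz$ are full and that $\det(u,v,w)=0$. Then $uvz$ is full, because
$$\rho(uvz)\ge\rho(uvwz)+\rho(uv)-\rho(uvw)\ge r+(r-1)-(r-1).$$

The sets $ade$ and $pyo$ have value $0$, so they are full. If $u,v$ are not twins, then $uv$ extends to a set of value $0$ and is also full. By assumption $ab$ is full. Using the linear relations in (4), we apply the rule above to obtain full sets in the following order:
$$
\begin{aligned}
&ade\to abe\to pbe\to pqe,\\
&pyo\to pqo\to dqo\to dco,\\
&ade\to adc\to abc\to a'bc\to a'b'c.
\end{aligned}
$$
The first line shows that $pq$ is full, as needed to begin the second. The second shows that $cd$ is full, as needed to begin the third. The third shows that $a'b'=I_{j+1}$ is full. [End of Claim 3]

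Since $f(S_0\cup\{a,b,e\})=1$, the set $I_0$ is full, and hence so is $I_N$. Thus some $x\in\mathrm B(\rho)$ equals $1$ throughout $I_N$. Any expression of $x$ as a convex combination of points of $\mathrm{dom}\,f$ uses only sets containing $I_N$. Therefore $\beta\ge\bar f(x)\ge2^N$. ∎

**Remark 1.** An exponential factor is needed already in rank three. The vectors $a'$ and $\varepsilon^{-2}(b'-a')$ extend to a basis of $\mathcal O^3$. After a change of basis, the pair $a,b$ of the configuration for $2s$ thus coincides with the pair $a',b'$ of the configuration for $s$. Joining $N$ copies gives $9N+2$ vectors in $\mathcal O^3$. For the function that Theorem 5 assigns to them, the proof of Claim 3 shows that every $(1,\beta)$-sandwich has $\beta\ge2^N$. □

## 4 Proof of Theorem 3

We construct $f$ so that two values of $\rho$ are forced to differ by $3/2$.

Let $W$ be a free $\mathcal O$-module of rank $r$. Let $W_v$ $(v\in V)$ be submodules with sum $W$, each with a fixed finite list of generators. Define $f(x)$ as the least order of the determinant of $r$ generators of which $x(v)$ come from the list of $W_v$, and as $+\infty$ if there is no such choice.

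This function arises from the one in Theorem 5 by *aggregation*, that is, by minimizing subject to prescribed sums over the parts of a partition of the variables. Aggregation preserves M-convexity when the domain is bounded [8, Theorem 6.13]. Since the generators span $W$, the function $f$ is normalized. Put $W_X=\sum_{v\in X}W_v$.

**Lemma 9.** *Let $\mathrm B(\rho)$ be an integral $(1,\beta)$-sandwich for this $f$. Let $\lambda_1\le\dots\le\lambda_k$ be the orders of the nonzero invariant factors of $W_X$ in $W$. Then $\rho(X)\le k$, and for $j\le k$,*
$$\lambda_1+\dots+\lambda_j\le1\ \Longrightarrow\ \rho(X)\ge j,\qquad \lambda_1+\dots+\lambda_j>\beta\ \Longrightarrow\ \rho(X)\le j-1.$$

*Proof.* The maximum defining $\rho(X)$ is attained at an integer point, and $x(X)\le k$ on $\mathrm{dom}\,f$. It therefore suffices to show that
$$\min\{f(x)\mid x(X)\ge j\}=\lambda_1+\dots+\lambda_j.$$
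The right side is the least order of a $j\times j$ minor of the generators belonging to $X$, so Laplace expansion gives "$\ge$". Conversely, take $j$ generators attaining this order, and let $W'$ be the smallest direct summand of $W$ containing them. By Nakayama's lemma, some $r-j$ other generators give a basis of $W/W'$. The determinant of all these $r$ generators has order $\lambda_1+\dots+\lambda_j$. ∎

Call $X$ *split* if $W_X$ is a direct summand of $W$. For such $X$, Lemma 9 gives $\rho(X)=\mathrm{rank}\,W_X$. The function $\rho$ is monotone, because $\mathrm B(\rho)$ consists of nonnegative vectors. Together with submodularity, this yields two rules.

**(R1)** If $X$ is split and $W_Y\subseteq W_X$, then $\rho(X\cup Y)=\rho(X)$. Hence $\rho(X'\cup Y)=\rho(X')$ for all $X'\supseteq X$.

**(R2)** If $X$, $Y$ and $X\cup Y$ are split and $W_X\cap W_Y=0$, then $\rho(X\cup Y)=\rho(X)+\rho(Y)$. Hence $\rho(X'\cup Y')=\rho(X')+\rho(Y')$ for all $X'\subseteq X$ and $Y'\subseteq Y$.

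We now choose the modules. To a $k\times k$ matrix $M$ over $\mathcal O$ attach the triple $E(M)=(U,P,Q)$, where
$$U=\mathcal O^k\oplus\mathcal O^k,\qquad P=\mathcal O^k\oplus0,\qquad Q=\{(z,Mz)\mid z\in\mathcal O^k\}.$$
Both $P$ and $Q$ are direct summands of $U$. A morphism $(U,P,Q)\to(U',P',Q')$ is a linear map $U\to U'$ taking $P$ into $P'$ and $Q$ into $Q'$. A sequence of morphisms is *exact* if it is exact in all three components.

Matrices that are equivalent under invertible row and column operations give isomorphic triples. A block triangular matrix gives, by coordinate inclusion and projection, an exact sequence
$$0\to E(M')\to E\begin{pmatrix}M'&*\\0&M''\end{pmatrix}\to E(M'')\to0.$$

Fix an integer $N\ge2$ with $2N>\beta$. Let $E_i=E(M_i)=(U_i,P_i,Q_i)$, where
$$
\begin{aligned}
M_1=M_2&=\mathrm{diag}(t,t^3,\dots,t^{2N-1}),& M_5&=\mathrm{diag}(1,t^{2N}),\\
M_3=M_4&=\mathrm{diag}(t^2,t^4,\dots,t^{2N-2}),& M_6&=\mathrm{diag}(t,t^{2N-1}).
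\end{aligned}
$$
For $j\ge1$, the matrix $\begin{pmatrix}t^j&t^{j-1}\\0&t^j\end{pmatrix}$ is equivalent to $\mathrm{diag}(t^{j-1},t^{j+1})$. Comparing exponents gives the equivalences
$$\begin{pmatrix}M_1&t^{-1}M_1\\0&M_2\end{pmatrix}\sim M_3\oplus M_4\oplus M_5,\qquad M_6\oplus\begin{pmatrix}M_3&t^{-1}M_3\\0&M_4\end{pmatrix}\sim M_1\oplus M_2.$$
We thus obtain exact sequences
$$0\to E_1\to E_3\oplus E_4\oplus E_5\to E_2\to0,\qquad 0\to E_6\oplus E_3\to E_1\oplus E_2\to E_4\to0.\tag{6}$$

Let $W=U_1\oplus\dots\oplus U_6$. For a map $\psi$ between sums of disjoint collections of the $U_i$, let $\Gamma_\psi\subseteq W$ be the module of all vectors $z-\psi(z)$. The set $V$ indexes the following 24 submodules:

- the eighteen modules $U_i,P_i,Q_i$;
- the modules $\Gamma_\psi$ for the four nontrivial maps in (6);
- the modules $\Gamma_\psi$ for the natural isomorphisms $E_1\to E_2$ and $E_3\to E_4$.

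Suppose that the resulting $f$ has an integral $(1,\beta)$-sandwich $\mathrm B(\rho)$, and put $\omega_i=\rho(\{P_i,Q_i\})$. For a direct sum $E=(U,P,Q)$ of some of the $E_i$, let $\mathcal U,\mathcal P,\mathcal Q\subseteq V$ be the sets of the corresponding $U_i,P_i,Q_i$. By (R2), the number $\omega(E)=\rho(\mathcal P\cup\mathcal Q)$ is the sum of the corresponding $\omega_i$.

**Claim:** We have $\omega_1=\omega_2$ and $\omega_3=\omega_4$. For each sequence $0\to E'\xrightarrow{\iota}E\xrightarrow{\pi}E''\to0$ in (6), we have $\omega(E)\ge\omega(E')+\omega(E'')$.

For such a sequence put
$$Z=\{\Gamma_\iota\}\cup\mathcal P'\cup\mathcal Q',\qquad X=Z\cup\mathcal P\cup\mathcal Q,\qquad Y=Z\cup\mathcal U'\cup\{\Gamma_\pi\},$$
so that $X\cap Y=Z$.

Since $U'\oplus U=\Gamma_\iota\oplus U$, the module $\Gamma_\iota+P$ is a direct summand, and it contains $P'$. Likewise $\Gamma_\iota+Q$ is a direct summand containing $Q'$. By (R1) and submodularity,
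$$\rho(X)=\rho(\{\Gamma_\iota\}\cup\mathcal P\cup\mathcal Q)\le\rho(\{\Gamma_\iota\})+\omega(E).\tag{7}$$

The map $\iota$ is injective, and its image is a direct summand because $U''$ is free. Hence $\Gamma_\iota\oplus U'=U'\oplus\iota(U')$ is a direct summand, and (R2) gives
$$\rho(Z)=\rho(\{\Gamma_\iota\})+\omega(E').\tag{8}$$

Since $\pi(P)=P''$, the module $\Gamma_\pi+P=\Gamma_\pi\oplus P''$ is a direct summand containing $P''$. The same holds with $Q$ in place of $P$. By (R1), adding $\mathcal P''\cup\mathcal Q''$ to $X\cup Y$ does not change the value of $\rho$. Furthermore, $\iota(U')\subseteq\Gamma_\pi$, so $W_Y=U'\oplus\Gamma_\pi$. This is a complement of $U''$ in $U'\oplus U\oplus U''$. By monotonicity and (R2),
$$\rho(X\cup Y)\ge\rho(Y\cup\mathcal P''\cup\mathcal Q'')=\rho(Y)+\omega(E'').\tag{9}$$

Substituting (7), (8) and (9) into $\rho(X)+\rho(Y)\ge\rho(Z)+\rho(X\cup Y)$ gives the asserted inequality.

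Now let $\iota:E'\to E$ be one of the two isomorphisms. Then (7) and (8) still hold, and $Z\subseteq X$ gives $\omega(E')\le\omega(E)$. The reverse inequality follows in the same way, since $\Gamma_{\iota^{-1}}=\Gamma_\iota$. [End of Claim]

The invariant factors of $P_5+Q_5$ have orders $0,0,0,2N$, and those of $P_6+Q_6$ have orders $0,0,1,2N-1$. Lemma 9 gives $\omega_5\le3\le\omega_6$. By the Claim,
$$2\omega_3+3\ \ge\ 2\omega_3+\omega_5\ \ge\ 2\omega_1\ \ge\ 2\omega_3+\omega_6\ \ge\ 2\omega_3+3.$$
Hence $\omega_1-\omega_3=3/2$, which contradicts the integrality of $\rho$. ∎

**Remark 2.** The function just constructed has rank $r=8N+4$ and is supported on nonnegative vectors. Every integral $(1,\beta)$-sandwich for it has $\beta\ge(r-4)/4$, whereas Theorem 1 gives a real one with $\beta$ independent of $r$. We do not know the least dimension in which Theorem 3 holds. □

## Appendix: Proof of Lemma 8

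For sets of equal size write $\delta(X,Y)=|X\setminus Y|$. We take a long sequence with small steps, and attach check bits that separate its terms.

Start with $k$ elements. The $\lfloor(k-2)/2\rfloor$-subsets of the first $k-2$ elements can be listed so that consecutive ones differ by a single exchange (the revolving-door order [10]). Add the two remaining elements to these subsets alternately. This gives distinct sets $X_1,\dots,X_H$ of equal size, with $H\ge2^{k-2}/k$ and $\delta(X_i,X_{i+1})=2$.

At most $(k+1)^{32}$ of these sets lie within distance $16$ of a given one. Greedy colouring therefore gives $c_1,\dots,c_H\in\{0,1\}^\ell$, with $\ell=O(\log k)$, such that
$$c_i\ne c_j\quad\text{whenever }i\ne j\text{ and }\delta(X_i,X_j)\le16.$$

Regard a vertex of the cube $\{0,1\}^\ell\times\{0,1\}^\ell\times\{0,1\}^2$ as an odd register, an even register and a flag. Let $z_i$ be the vertex with flag $00$ that holds $c_i$ and $c_{i+1}$ in the registers matching the parities of their indices.

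For $1<i<H$ define a path $\Pi_i$ from $z_{i-1}$ to $z_i$. It first sets the flag to $10$ if $i$ is odd, and to $01$ if $i$ is even. It then changes $c_{i-1}$ into $c_{i+1}$ along a shortest path, and finally resets the flag. This path is simple, because $c_{i-1}\ne c_{i+1}$.

**Claim:** If $i<j$ and $\delta(X_i,X_j)\le14$, then $\Pi_i$ and $\Pi_j$ have no common vertex, except for $z_i$ when $j=i+1$.

If $i$ and $j$ have the same parity, one register holds $c_i$ throughout $\Pi_i$ and $c_j\ne c_i$ throughout $\Pi_j$. If their parities differ, a common vertex has flag $00$ and is thus an end of $\Pi_i$. It follows that $c_j=c_{i\pm1}$. Since $\delta(X_{i\pm1},X_j)\le16$, we must have $j=i+1$, and the vertex is $z_i$. [End of Claim]

Give each coordinate of the cube 28 new elements, of which 14 represent the value $0$ and 14 represent the value $1$. An edge of the cube is then traversed in seven steps, each replacing two elements. Our sequence traverses $\Pi_2,\dots,\Pi_{H-1}$ in this way, with $X_i$ adjoined during $\Pi_i$. Between $\Pi_i$ and $\Pi_{i+1}$ it takes one extra step, which replaces $X_i$ by $X_{i+1}$.

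Consider two terms, lying on an edge of $\Pi_i$ and an edge of $\Pi_j$. Suppose first that these edges occupy the same position or consecutive positions in the traversal. Consecutive edges have different directions, so the steps between the two terms involve mutually disjoint pairs. The distance between the terms is then twice the number of steps.

In every other case, either $\delta(X_i,X_j)>14$, or the two edges are vertex-disjoint by the Claim and the simplicity of the paths. For vertex-disjoint edges of a cube, some coordinate is constantly $0$ on one and constantly $1$ on the other. In both situations the two terms are at distance at least $14$.

The sequence has at least $H-2$ terms and uses $k+28(2\ell+2)=k+O(\log k)$ elements. A suitable choice of $k=m-O(\log m)$ proves the lemma. ∎
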